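# The Time to Global Optimality in Structured Multi-Agent Reinforcement Learning: a Fragmentation Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Inter-agent coupling graphs let cooperating agents estimate policy gradients from local information. It is much less clear how these graphs affect the time needed to find a globally near-optimal team policy. We determine this time for every network of bounded degree. It is governed by the *fragmentation size* $K(\delta)$, the smallest component size attainable by deleting $\delta N$ of the couplings among $N$ agents. Our main theorem constructs, on any prescribed state, observation and reward graphs, a smooth game on which gradient methods with bounded noise remain suboptimal for $e^{K(\delta)}$ iterations. This holds with exact gradients, under every annealing schedule, and for the best iterate. Conversely, one partially decentralized policy gradient algorithm reaches any fixed accuracy in every smooth game within $e^{O(K(\delta'))}$ steps, where $\delta'$ depends on the accuracy. Policy gradient therefore reaches global near-optimality in polynomial time on a family of networks if and only if $K(\delta)=O(\log N)$ for every $\delta>0$. Not knowing the graphs costs at most a further factor $O(\log N)$.

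## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) is used in systems such as warehouse networks and multi-zone buildings, where each agent interacts with a few others. The joint state and action spaces grow exponentially with the number of agents, so a scalable method has to exploit the pattern of interactions.

Syed and Bai [1] encode this pattern in a Bayesian network built from a state graph, an observation graph and a reward graph. From it they obtain each agent's *value dependency set*, and hence a scheme of partially decentralized training and decentralized execution (P-DTDE). Their objective is a globally optimal structured policy, but their theory concerns a single gradient estimate. They leave convergence guarantees open, and name the need to know the graphs as a limitation. Other analyses of networked MARL reach stationary points [4], or obtain global guarantees from weak interactions, strong regularization or gradient domination [5, 6, 7].

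This paper addresses the following question. *Given only the three coupling graphs, how long does policy gradient need to find a globally near-optimal policy?* The answer is not determined by the size of the value dependency sets. A ring has a complete value dependency graph and needs a bounded number of steps. Other networks have value dependency sets of four agents and need $e^{\Omega(N)}$ steps.

**Contributions.**

- We prove a lower bound of $e^{K(\delta)}$ iterations on *every* bounded-degree network (Theorem 3.3). One game defeats all gradient methods with a given noise bound, including those with a perfect centralized critic and adaptive step sizes. This is the main result. The earlier lower bounds we know either use specially constructed graphs or stop applying once information has crossed the network.
- We prove a matching upper bound for a P-DTDE policy gradient algorithm with injected noise (Theorem 4.1). Dynamics and bounded rewards are arbitrary, and the algorithm uses neither $K$ nor a partition of the network.
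- We deduce exactly which families of networks admit polynomial-time global convergence (Corollary 4.2).
- We show that the upper bound survives when the graphs are unknown (Corollary 4.3).

**Outline.** Section 2 gives the model. Section 3 states the lower bound, and Section 4 the matching algorithm. Section 5 evaluates the law on examples, and Section 6 concludes. Related work and all proofs are in the appendices.

## 2 Problem formulation

We use the partially observable cooperative game of [1], with agents $\mathcal V=\{1,\dots,N\}$. Let $\mathcal I_S^i,\mathcal I_O^i,\mathcal I_R^i$ consist of $i$ and its in-neighbors in the state, observation and reward graphs. States and actions take values in standard Borel spaces, and the initial distribution is arbitrary.

- The next states are conditionally independent, and the law of $s_i(t+1)$ depends on the states and actions of $\mathcal I_S^i$.
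- Agent $i$ observes $o_i=s_{\mathcal I_O^i}$ and independently draws its action from $\pi_{\theta_i}(\cdot\mid o_i)$, where $\theta_i\in\mathbb R^d$.
- The reward $r_i\in[0,1]$ is a function of the states and actions of $\mathcal I_R^i$.

A *game* specifies these objects, including the policy families. For $\gamma\in(0,1)$ the objective is the normalized return per agent,

$$J(\theta)=\frac{1-\gamma}{N}\sum_{j\in\mathcal V}\sum_{t\ge0}\gamma^t\,\mathbb E_\theta\, r_j(t).$$

The *network* $G$ is the undirected union of the three graphs, without loops.

**Assumption 2.1.** The degrees of $G$ are at most $\Delta$, where $\Delta\ge2$. Each policy has a positive density $p_{\theta_i}(a\mid o)$ with respect to a kernel that does not depend on $\theta_i$. The density is $C^2$ in $\theta_i$, with $|\nabla\log p|\le L$ and $\|\nabla^2\log p\|\le L^2$ for some $L\ge1$.

Fix a horizon $\kappa\ge2$. The truncated value dependency set $\mathcal I_Q^j$ contains the agents whose state or action is an ancestor, in the Bayesian network of the game, of some $r_j(t)$ with $t<\kappa$. The gradient dependency set is $\mathcal I_{GD}^i=\{j:i\in\mathcal I_Q^j\}$. Both sets lie in balls of radius $2\kappa$ in $G$. Let $m$ bound the size of all such balls; $m=(\Delta+1)^{2\kappa}$ always works. For one episode put

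$$R_j=(1-\gamma)\sum_{t<\kappa}\gamma^tr_j(t),\qquad S_i=\sum_{t<\kappa}\nabla\log p_{\theta_i}(a_i(t)\mid o_i(t)).$$

Let $F_j(\theta)=\mathbb E_\theta R_j$ and $F=\sum_jF_j$, so that $J-\gamma^\kappa\le F/N\le J$. The function $F_j$ depends only on the parameters of $\mathcal I_Q^j$. The likelihood ratio formula then gives the following episodic form of the gradient decomposition in [1, 3]:

$$\nabla_iF_j=\mathbb E[R_jS_i],\qquad \nabla_iF=\mathbb E\Big[S_i\sum_{j\in\mathcal I_{GD}^i}R_j\Big].\tag{1}$$

## 3 Fragmentation and a lower bound on every network

### 3.1 The fragmentation size

**Definition 3.1.** For $\delta\in(0,1)$, the *fragmentation size* $K(\delta)$ is the least $K$ such that deleting at most $\delta N$ edges of $G$ leaves components with at most $K$ vertices each.

A family of graphs on which $K(\delta)$ is bounded for every $\delta$ is called hyperfinite, or amenable [9, 11]. We consider the whole range $1\le K\le N$.

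### 3.2 Gradient methods

**Definition 3.2.** Let $\rho\ge1$. A *$\rho$-bounded gradient method* is a process

$$\theta^0=\zeta^{-1},\qquad \theta^{k+1}=(1-\eta_k)\theta^k+h^k+\zeta^k\tag{2}$$

with the following properties.

(i) The weight decays $\eta_k\in[0,\frac12]$ are deterministic.

(ii) The drift $h^k$ is a step size $\alpha_k\in[0,\rho]$ times a convex combination of gradients $\nabla F(\theta')$ with $\|\theta'-\theta^k\|_\infty\le\rho$. The step size, points and weights may depend on the entire history.

(iii) There are a filtration $(\mathcal F_k)$ and deterministic numbers $\sigma_k$ such that $\zeta^k$ is $\mathcal F_{k+1}$-measurable and $\mathbb E[e^{\langle u,\zeta^k\rangle}\mid\mathcal F_k]\le e^{\sigma_k^2|u|^2/2}$ for all $u$. The accumulated variances $v_0=\sigma_{-1}^2$, $v_{k+1}=(1-\eta_k)^2v_k+\sigma_k^2$ never exceed $\rho^2$.

The term $\zeta^k$ contains both estimation error and injected noise. Condition (iii) says that noise alone does not drive the parameters to infinity.

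The class includes exact gradient ascent, and stochastic policy gradient with unbiased sub-Gaussian estimates and square-summable step sizes. It also includes Langevin dynamics with $\sigma_k^2=2\eta_k$ under any annealing schedule $\alpha_k/\eta_k$, even an adaptive one. Condition (ii) allows look-ahead steps and bounded parameter perturbations.

### 3.3 The lower bound

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $\Delta$, with the following property. Take any three coupling graphs whose union has degrees at most $\Delta$, any $\rho\ge1$, and any $\delta\in(0,1)$ with $K:=K(\delta)\ge2$. There is a game on these graphs, with $d=L=1$, such that:*

*(a) $J$ has a global maximizer $\theta^*$ with $\|\theta^*\|_\infty\le C\rho$.*

*(b) Every $\rho$-bounded gradient method satisfies, with probability at least $1-e^{-K}$,*

$$J(\theta^k)\le J(\theta^*)-c\,\gamma(1-\gamma)\,\delta^3\quad\text{for all }k\text{ with }\sum_{l<k}\eta_l\le e^{K}.$$

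*In particular, this holds for all $k\le e^K$.*

The proof is in Appendix B. Part (a) is essential: each optimal parameter lies within a fixed multiple of the noise bound, however large $K$ is. The delay comes from the number of agents that must move together. In the hard game the Fisher matrix is a constant multiple of the identity and the policy entropy is constant. Natural gradients and entropy bonuses therefore do not help.

The proof has three steps.

1. A network that cannot be fragmented contains a large subgraph in which small sets expand, although possibly very weakly.
2. On this subgraph we design rewards whose gradient never increases the *sum* of the parameters in a small isolated group. This linear inequality holds at every temperature, so a large group can form only through an exponentially unlikely noise event.
3. In a very large network such events do happen somewhere, and their effects could spread. We choose the subgraph so that either its components are small, or the events are rare enough to offset the spreading.

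## 4 A matching partially decentralized algorithm

Put $A=m\kappa L$. Given $\beta\ge1$, set

$$\eta_0=\frac1{12d\beta^2A^4},\qquad \eta_k=\frac{\eta_0}{\sqrt{k+1}},\qquad n_k=\lceil1/\eta_k\rceil.$$

**Algorithm 1 (noisy P-DTDE policy gradient).** Draw independent $\theta_i^0\sim\mathcal N(0,I_d)$. For $k=0,1,\dots$:

1. Run $n_k$ independent episodes of length $\kappa$ with parameters $\theta^k$.
2. Agent $i$ receives the returns of $\mathcal I_{GD}^i$ and computes the batch average $g_i^k$ of $S_i\sum_{j\in\mathcal I_{GD}^i}R_j$.
3. With fresh $\xi_i^k\sim\mathcal N(0,I_d)$, agent $i$ sets $\theta_i^{k+1}=(1-\eta_k)\theta_i^k+\eta_k\beta g_i^k+\sqrt{2\eta_k}\,\xi_i^k$.

By (1), these estimates satisfy

$$|g_i^k|\le A,\qquad \mathbb E|g^k-\nabla F(\theta^k)|^2\le A^2\eta_kN.\tag{3}$$

The next theorem uses only (3), so it also applies to critic-based estimates of this accuracy.

**Theorem 4.1.** *Under Assumption 2.1, for all $k\ge1$, $\delta\in(0,1)$ and $\theta^*$ with $|\theta^*|^2\le B^2N$,*

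$$J(\theta^*)-\mathbb EJ(\theta^k)\le\gamma^\kappa+\frac{B^2+2d+d\log(\beta A^2)}{2\beta}+2\delta m^2+\frac{11\,e^{2\beta mK(\delta)}}{\beta\eta_0\sqrt k}.$$

The proof is in Appendix C.

To compare the two bounds, fix $\Delta,\gamma,d,L$ and the three graphs. Let $T(\varepsilon,B)$ be the least $k$ for which some choice of $\kappa,\beta$ guarantees $\mathbb EJ(\theta^k)\ge J(\theta^*)-\varepsilon$ in every game on these graphs, for every $|\theta^*|^2\le B^2N$.

**Corollary 4.2 (fragmentation law).** *All constants below are independent of the network.*

*(a) For all $\varepsilon,B>0$ there are $\delta,C$ such that $T(\varepsilon,B)\le e^{CK(\delta)}$. The same bound holds for the number of simulator steps.*

*(b) There is a $B$, and for every $\delta$ an $\varepsilon>0$, such that $T(\varepsilon,B)\ge e^{K(\delta)}$ whenever $K(\delta)\ge2$.*

*Consequently, on a family of networks, $T(\varepsilon,B)$ is polynomial in $N$ for all $\varepsilon,B$ if and only if $K(\delta)=O(\log N)$ for all $\delta$. It is bounded for all $\varepsilon,B$ if and only if the family is hyperfinite.*

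**Corollary 4.3 (unknown graphs).** *Suppose that the agents know $\Delta$ but not the graphs, and that the individual returns are broadcast. Theorem 4.1 holds for an estimator that does not use the graphs, with batch sizes*

$$n_k=\big\lceil32d\,\eta_k^{-1}\log(16dN/\eta_k)\big\rceil.$$

Both corollaries are proved in Appendix D.

## 5 Examples

**Example 1: dense value dependency and bounded time.** Take the bidirectional ring used for the warehouse experiment in [1]. Without truncation its value dependency graph is complete. Deleting evenly spaced edges gives $K(\delta)\le\lceil2/\delta\rceil$. The time to any fixed accuracy is therefore independent of $N$.

**Example 2: sparse value dependency and exponential time.** Let dynamics and observations be decoupled, and let the reward graph be $3$-regular with edge expansion at least a constant $h>0$. Every value dependency set has four agents. Any partition into parts of size at most $N/2$ cuts at least $hN/2$ edges, so $K(\delta)>N/2$ for $\delta<h/2$. At a small fixed accuracy the time is $e^{\Theta(N)}$.

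**Example 3: the threshold.** Take disjoint copies of Example 2 with $n$ agents each. The value dependency sets still have four agents, and the time is $e^{\Theta(n)}$. It is polynomial in $N$ exactly when $n=O(\log N)$.

## 6 Conclusions

Value dependency sets determine what is needed to compute a policy gradient. The fragmentation size determines how long that gradient must be followed in the worst case.

The result has several limitations. The two bounds evaluate $K$ at different values of $\delta$, and we have not determined the sharp dependence on the accuracy. The lower bound assumes a common step size for all agents, and its game depends on the noise bound $\rho$. It does not cover coordinatewise adaptive steps or model-based planning. Its worst case also ranges over policy families, which is how observation edges contribute.

# Supplementary Material

## A Related work

**Structured MARL.** The three-graph model and the decomposition (1) come from [1, 2, 3]. Dependence graphs are also used in [8] to improve the sample complexity of policy gradient. Zhang, Murthy, Shi and Wierman [6] give two-agent examples with suboptimal stationary points, and recover global convergence under dominant entropy regularization. Traps involving a bounded number of agents can be escaped with noise in bounded time. Theorem 3.3 identifies how large a trap a given network can support.

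**Amenability.** The closest work is by Hutchcroft, Rospuskova and Tamuz [9]. For the pure coordination game, they show that logit dynamics becomes nearly efficient in bounded time on amenable graphs, and that no rule of bounded range does so on other graphs. This is the counterpart, for that game, of the last sentence of Corollary 4.2. Their obstruction is locality, which gives no information beyond the diameter of the graph. On an expander the diameter is $O(\log N)$, whereas Theorem 3.3 gives $e^{\Omega(N)}$.

**Langevin dynamics and annealing.** General guarantees for noisy gradient methods are exponential in the total dimension [12], here $dN$. Theorem 4.1 replaces $N$ by $K$. Its proof is a quantitative form of Holley's free energy argument [10], combined with the interpolation method of [13, 14]. Lower bounds for all cooling schedules are known on specially constructed graphs [16], and stability arguments give short-time obstructions for random objectives [17]. Our count of connected noisy sets follows the style of [18, 19]. To our knowledge, the potential (5) and the resulting lower bound on every network are new.

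## B Proof of Theorem 3.3

### B.1 An expanding subgraph

Put $K'=\lceil\Delta e^{2K}\rceil$.

**Lemma B.1.** *There are a subgraph $H$ of $G$ with $n_H\ge\delta N/(2\Delta)$ vertices, and an integer $\ell\ge1$, such that every set $U$ of at most $\ell$ vertices of $H$ has at least $\delta|U|/4$ edges of $H$ leaving it. Moreover, one of the following holds:*

*(A) $\ell=K-1$, and every component of $H$ has at most $K'$ vertices.*

*(B) $\ell=K'$.*

*Proof.* If $K(\delta/2)\le K'$, delete at most $\delta N/2$ edges to obtain a graph $G'$ with components of size at most $K'$, and set $\ell=K-1$. Otherwise set $G'=G$ and $\ell=K'$. In both cases, deleting at most $\delta N/2$ edges from $G'$ cannot leave only components of size at most $\ell$.

Repeatedly remove from $G'$ a nonempty set $U$ of at most $\ell$ vertices that has fewer than $\delta|U|/4$ edges to the other remaining vertices. This cuts at most $\delta N/4$ edges in total. The final graph $H$ has the required expansion. It has more than $\delta N/4$ edges, since otherwise deleting them too would contradict the previous paragraph. Thus $n_H\ge\delta N/(2\Delta)$. ∎

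The full vertex set of $H$ has no outgoing edges, so $n_H\ge\ell+1\ge K$.

Let $x$ be a real vector supported on at most $\ell$ vertices of $H$. Applying the expansion bound to the level sets of $x^2$, and then Cauchy–Schwarz, gives

$$\frac\delta4|x|^2\le\sum_{ij\in E(H)}|x_i^2-x_j^2|\le\Big(\sum_{ij\in E(H)}(x_i-x_j)^2\Big)^{1/2}\big(2\Delta|x|^2\big)^{1/2}.$$

This yields the Cheeger inequality

$$\sum_{ij\in E(H)}(x_i-x_j)^2\ge\lambda|x|^2,\qquad\lambda=\frac{\delta^2}{32\Delta}.\tag{4}$$

### B.2 The potential

Set $p=e^{-4}/(32\Delta)$. Choose $M=C_1\rho$, with $C_1$ depending only on $\Delta$, so that

$$M\ge2\rho(\Delta+1),\qquad e^{5-M/(256\rho)}\le\frac{p}{(\Delta+2)^2}.$$

Call an agent $i$ of $H$ *active* at $\theta$ if $\theta_i>M$.

Fix a nonzero $C^\infty$ function $f$ supported in $[0,1]$. Put $c_f=\int f^2$, $f_M(x)=f(x-M-\rho)$, and

$$\psi(x,y)=\int_0^\infty f_M(x-t)f_M(y-t)\,dt.$$

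Each derivative of $\psi$ is bounded independently of $M$ and $\rho$. The function $\psi$ and all its derivatives vanish when $\min(x,y)\le M+\rho$. Differentiating under the integral gives

$$(\partial_x+\partial_y)\psi(x,y)=f_M(x)f_M(y).$$

Define

$$\Phi(\theta)=\lambda\sum_{i\in H}\psi(\theta_i,\theta_i)-\sum_{ij\in E(H)}\big[\psi(\theta_i,\theta_i)-2\psi(\theta_i,\theta_j)+\psi(\theta_j,\theta_j)\big].\tag{5}$$

**Lemma B.2.** *Let $\theta_i^*=M+\rho+1$ for all $i$, and let $\|\theta'-\theta\|_\infty\le\rho$.*

*(a) $\Phi(\theta^*)=\lambda c_fn_H$, and $\Phi(\theta)$ is at most $\lambda c_f$ times the number of agents active at $\theta$.*

*(b) If $i$ is inactive at $\theta$, then $\partial_i\Phi(\theta')=0$.*

*(c) Let $U$ be a set of at most $\ell$ vertices of $H$ whose $H$-neighbors outside $U$ are all inactive at $\theta$. Then $\sum_{i\in U}\partial_i\Phi(\theta')\le0$.*

*Proof.* Each bracket in (5) is the integral of a square, and it vanishes at $\theta^*$. Also $\psi(x,x)\le c_f$, with equality at $x=M+\rho+1$. Together with the support of $\psi$, this gives (a). An inactive agent has $\theta_i'\le M+\rho$, which gives (b).

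For (c), put $x_i=f_M(\theta_i')$ on $U$ and $x_i=0$ elsewhere. Apply $\sum_{i\in U}\partial_i$ to each bracket in (5). An edge inside $U$ gives $(x_i-x_j)^2$. An edge from $i\in U$ to $j\notin U$ gives $x_i^2=(x_i-x_j)^2$, because $j$ is inactive. All other edges give zero. Therefore

$$\sum_{i\in U}\partial_i\Phi(\theta')=\lambda|x|^2-\sum_{ij\in E(H)}(x_i-x_j)^2\le0$$

by (4). ∎

### B.3 The game

Let $\mathcal N_i=\mathcal I_S^i\cup\mathcal I_O^i\cup\mathcal I_R^i$. Assign each edge of $H$ to an endpoint $i$ such that the other endpoint lies in $\mathcal N_i$. Then $\Phi=\sum_i\Phi_i$, where $\Phi_i$ depends only on the at most $\Delta+1$ coordinates in $\mathcal N_i$.

Each state contains a clock that runs through $0,1,2,2,\dots$. Rewards are zero except at time $1$.

At time $0$, agent $i$ plays $z_i=\theta_i+\omega_i$. Here $\omega_i$ is the sum of two independent standard Laplace variables, and has density $\frac14(1+|\omega|)e^{-|\omega|}$. The first two derivatives of the log density are $-\omega/(1+|\omega|)$ and $-(1+|\omega|)^{-2}$.

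At time $1$, the state of $i$ records $(z_j)_{j\in\mathcal I_S^i}$. Its action, regardless of $\theta_i$, copies $(z_j)_{j\in\mathcal I_O^i}$ from the observed states. Later actions are constant. Assumption 2.1 thus holds with $d=L=1$, and $r_i(1)$ may be any $[0,1]$-valued measurable function of $(z_j)_{j\in\mathcal N_i}$. Take

$$r_i(1)=\frac12+c_0\Big(\prod_{j\in\mathcal N_i}(1-\partial_j^2)^2\,\Phi_i\Big)(z),$$

where $c_0>0$ depends only on $\Delta$ and is small enough that $r_i(1)\in[0,1]$.

The Laplace density $\frac12e^{-|x|}$ is the Green function of $1-\partial^2$. Hence $\mathbb E\,r_i(1)=\frac12+c_0\Phi_i(\theta)$, and for every $\kappa\ge2$,

$$F=NJ=\gamma(1-\gamma)\big(N/2+c_0\Phi\big).\tag{6}$$

Part (a) of the theorem now follows from Lemma B.2(a).

At most $\Delta+1$ rewards depend on $z_i$, and $|S_i|\le1$. So (1) gives $|\partial_iF|\le\Delta+1$, and

$$|h_i^k|\le\rho(\Delta+1)\le M/2.\tag{7}$$

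### B.4 Blocks and noise

It suffices to prove (b) for the iterations up to an arbitrary finite $\bar k$ with $\sum_{l<\bar k}\eta_l\le e^K$, since the probability bound will not depend on $\bar k$. From iteration $\bar k$ on, replace the method by one with $\eta_k=\frac12$ and $h^k=\zeta^k=0$.

Divide the iterations into consecutive blocks $[k_b,k_{b+1})$, with $k_0=0$, each minimal subject to $\sum\eta_k\ge2$. The first $\bar b=\lfloor e^K\rfloor$ blocks contain all iterations up to $\bar k$.

Fix a block $b$. For $k_b\le k\le k_{b+1}$ put $P_k=\prod_{l=k_b}^{k-1}(1-\eta_l)$, and let $P=P_{k_{b+1}}$. The decays in a block sum to less than $5/2$, and $1-\eta\ge4^{-\eta}$ on $[0,\frac12]$. Hence $\frac1{32}\le P\le e^{-2}<\frac14$.

Set $X_{i,0}=0$, and $X_{i,b}=\theta_i^{k_b}$ for $b\ge1$. Then (2) gives

$$\frac{\theta_i^k}{P_k}=X_{i,b}+\sum_{l=k_b}^{k-1}\frac{h_i^l}{P_{l+1}}+W_i^k,\qquad W_i^k=\mathbf 1_{b=0}\,\theta_i^0+\sum_{l=k_b}^{k-1}\frac{\zeta_i^l}{P_{l+1}}.\tag{8}$$

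A *cell* is a pair $(i,b)$ with $i\in H$. For each cell define

$$Y_{i,b}=\max(X_{i,b},0),\qquad Z_{i,b}=\max_{k_b\le k\le k_{b+1}}|W_i^k|,\qquad \tau_{i,b}=\sum_{l=k_b}^{k_{b+1}-1}\frac{h_i^l}{P_{l+1}}.$$

Join $(i,b)$ to $(i,b\pm1)$, and to $(j,b)$ whenever $ij\in E(H)$. Call a set of $n$ cells *heavy* if its values of $Z$ sum to at least $nM/8$.

**Lemma B.3.** *A fixed set of $n$ cells is heavy with probability at most $p^n(\Delta+2)^{-2n}$. A fixed cell lies in a connected heavy set of more than $\ell$ cells with probability at most $2p^{\ell+1}$.*

*Proof.* In any cell, the variance proxies of the terms of $W_i^{k_{b+1}}$ sum to at most $v_{k_{b+1}}/P^2\le(32\rho)^2$.

For each cell $c$ of the set, fix an integer $q_c\ge0$ and a sign. Stop the signed process $W/(32\rho)$ of that cell when it first reaches $q_c$, or at the end of its block. The sum $\Xi$ of the stopped values has the form $\sum_{l\ge-1}\langle u^l,\zeta^l\rangle$, where $u^l$ is $\mathcal F_l$-measurable and $\sum_l\sigma_l^2|u^l|^2\le n$. By (iii), $\mathbb Ee^{2\Xi}\le e^{2n}$. Markov's inequality and a union bound over the signs give

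$$\mathbb P\big(Z_c\ge32\rho q_c\text{ for all }c\big)\le\prod_c2e^{2-2q_c}.$$

Summing over the integer parts of the variables $Z_c/(32\rho)$ gives

$$\mathbb E\exp\Big(\sum_c\frac{Z_c}{32\rho}\Big)\le\Big(\sum_{q\ge0}2e^{3-q}\Big)^n\le e^{5n}.$$

The first claim follows from Markov's inequality and the choice of $M$.

The graph of cells has degrees at most $\Delta+2$. Encoding a connected set by a walk around a spanning tree shows that at most $(\Delta+2)^{2n}$ connected $n$-sets contain a given cell. Summing over $n>\ell$ proves the second claim. ∎

Call agent $i$ *marked* in block $b$ if $Y_{i,b}+Z_{i,b}>M$.

**Lemma B.4.** *An agent that is unmarked in block $b$ is inactive throughout that block, and has $\tau_{i,b}=0$ and $Y_{i,b+1}\le M/4$. Every agent of $H$ satisfies*

$$Y_{i,b+1}\le P\,(Y_{i,b}+\tau_{i,b}+3Z_{i,b}).\tag{9}$$

*Proof.* By Lemma B.2(b), $h_i^l=0$ while $i$ is inactive. If $k$ is its first active iteration in the block, (8) gives $M<\theta_i^k\le\theta_i^k/P_k\le Y_{i,b}+Z_{i,b}$. So $i$ is marked.

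If $i$ is never active in the block, then $\tau_{i,b}=0$ and $Y_{i,b+1}\le P(Y_{i,b}+Z_{i,b})$. This proves the first sentence, and (9) in this case.

Otherwise let $l$ be the last active iteration of $i$ in the block. By (7) and (8),

$$\frac{X_{i,b+1}}P=\frac{\theta_i^l+h_i^l/(1-\eta_l)}{P_l}+W_i^{k_{b+1}}-W_i^l\ge-2Z_{i,b}.$$

Hence $Y_{i,b+1}/P\le X_{i,b+1}/P+2Z_{i,b}$, and (9) follows from (8). ∎

### B.5 Large groups and their spread

We define increasing sets $D_b$ of *infected* agents, starting from $D_0=\emptyset$. A *group* of block $b$ is a component of the subgraph of $H$ induced by the marked agents outside $D_b$. A group is *large* if it has more than $\ell$ agents. It is *clean* if it is not large and has no $H$-neighbor in $D_b$. Obtain $D_{b+1}$ by adding to $D_b$ all groups that are not clean.

The outside neighbors of a clean group $U$ are unmarked, and hence inactive throughout the block. Lemma B.2(c) gives $\sum_{i\in U}h_i^l\le0$ at each iteration of the block, so $\sum_{i\in U}\tau_{i,b}\le0$. By (9),

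$$\sum_{i\in U}Y_{i,b+1}\le\frac14\sum_{i\in U}(Y_{i,b}+3Z_{i,b}).\tag{10}$$

The same inequality holds when $U$ is a single unmarked agent.

**Lemma B.5.** *The cells of every group lie in a connected heavy set.*

*Proof.* Let $U_b$ be a group of block $b$. For $a=b,\dots,1$, let $U_{a-1}$ be the union of the groups of block $a-1$ that meet $U_a$. Each $U_a$ is disjoint from $D_a$, so the groups forming $U_{a-1}$ are clean. Every agent of $U_a\setminus U_{a-1}$ lies outside $D_{a-1}$ and is therefore unmarked in block $a-1$. Lemma B.4 and (10) give

$$\sum_{i\in U_a}Y_{i,a}\le\frac M4|U_a|+\frac14\sum_{i\in U_{a-1}}(Y_{i,a-1}+3Z_{i,a-1}).$$

The set $\bigcup_{a\le b}U_a\times\{a\}$ is connected. Let it have $n$ cells, and let $Y,Z$ denote the totals over it. Summing over $a$ and using $Y_{i,0}=0$ gives $Y\le nM/4+Y/4+3Z/4$, that is, $Y\le nM/3+Z$. All its cells are marked, so $Y+Z>nM$. Thus $Z>nM/3$. ∎

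Let $\Sigma$ be the total size of the large groups in the blocks $b<\bar b$. By Lemmas B.3 and B.5,

$$\mathbb E\Sigma\le2\bar b\,n_Hp^{\ell+1}.$$

In case (A), infection stays in components of $H$ that have contained a large group. Hence $|D_{\bar b}|\le K'\Sigma$.

In case (B), the groups that touch $D_b$ and are not large contain at most $\Delta\ell|D_b|$ agents. Hence $|D_{\bar b}|\le(1+\Delta\ell)^{\bar b}\Sigma$. This is at most $e^\ell\Sigma$, because $\bar b\log(1+\Delta\ell)\le e^K\sqrt{\Delta\ell}\le\ell$.

In both cases $|D_{\bar b}|\le2\Delta e^{2(\ell+1)}\Sigma$ and $\bar b\le e^{\ell+1}$. Markov's inequality gives

$$\mathbb P\big(|D_{\bar b}|>n_H/4\big)\le16\Delta(e^3p)^{\ell+1}\le\tfrac12e^{-K}.\tag{11}$$

Since $n_H\ge K$, Lemma B.3 also gives

$$\mathbb P\big(V(H)\times\{b\}\text{ is heavy for some }b<\bar b\big)\le\bar b\,p^{n_H}\le\tfrac12e^{-K}.\tag{12}$$

Suppose that neither event occurs, and put $y_b=\sum_{i\in V(H)\setminus D_b}Y_{i,b}$. The set $V(H)\setminus D_{b+1}$ is a disjoint union of clean groups and unmarked agents. So (10) gives

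$$y_{b+1}\le\frac{y_b}4+\frac34\cdot\frac{Mn_H}8.$$

Since $y_0=0$, we have $y_b\le Mn_H/8$ for all $b<\bar b$. The total of $Y_{i,b}+Z_{i,b}$ outside $D_b$ is then at most $Mn_H/4$, so at most $n_H/4$ agents outside $D_b$ are marked.

It follows that at most $n_H/2$ agents are active at any iteration $k\le\bar k$. By (6) and Lemma B.2(a),

$$J(\theta^*)-J(\theta^k)\ge\gamma(1-\gamma)\frac{c_0\lambda c_fn_H}{2N}\ge\frac{c_0c_f}{128\Delta^2}\,\gamma(1-\gamma)\,\delta^3.$$

Together with (11) and (12), this proves Theorem 3.3. ∎

## C Proof of Theorem 4.1

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^{dN}$, and let $\nu=e^{\beta F}\Gamma/\mathcal Z$ be normalized to a probability measure. Thus $\nu\propto e^{-\Psi}$ with $\Psi=|\theta|^2/2-\beta F$. Write $I(\mu\|\nu)=\mathbb E_\mu|\nabla\log(d\mu/d\nu)|^2$ and $\Lambda=e^{\beta mK(\delta)}$.

We use three known facts.

**(F1)** If $\nu'\propto e^w\Gamma$ with $\sup w-\inf w\le a$, then $\mathrm{KL}(\mu\|\nu')\le\frac12e^aI(\mu\|\nu')$. This is the Gaussian log-Sobolev inequality with the Holley–Stroock perturbation lemma [15, Chapter 5].

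**(F2)** For a product measure, $\mathrm{KL}(\mu\|\otimes_U\nu_U)\le\sum_U\mathbb E_\mu\mathrm{KL}(\mu(\cdot\mid\theta_{-U})\|\nu_U)$. This is tensorization of entropy.

**(F3)** Let $\nabla\Psi$ be Lipschitz, and let $x_t=x_0+tu+\sqrt2\,\mathsf B_t$, where $(x_0,u)$ is square integrable and independent of the Brownian motion $\mathsf B$. By the interpolation lemma in the appendix of [14], which extends [13], the law $\mu_t$ of $x_t$ satisfies

$$\frac d{dt}\mathrm{KL}(\mu_t\|\nu)\le-\frac34I(\mu_t\|\nu)+\mathbb E|u+\nabla\Psi(x_t)|^2.$$

**Lemma C.1.** *For every smooth positive probability density $\mu$,*

$$\mathrm{KL}(\mu\|\nu)\le\frac\Lambda2I(\mu\|\nu)+2\beta\delta m^2N.$$

*Proof.* Delete at most $\delta N$ edges so that the components $U$ have at most $K(\delta)$ agents. Call $j$ *split* if $\mathcal I_Q^j$ meets more than one component. A split agent is within distance $2\kappa$ of both endpoints of some deleted edge, so at most $\delta mN$ agents are split.

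Define $\nu^\circ$ like $\nu$, but omit the terms $F_j$ of split agents. Then $\nu^\circ=\otimes_U\nu_U^\circ$ and $|\log(d\nu/d\nu^\circ)|\le\beta\delta mN$.

Let $e_U$ count the split $j$ for which $\mathcal I_Q^j$ meets $U$, so that $\sum_Ue_U\le\delta m^2N$. The log densities of $\nu(\cdot\mid\theta_{-U})$ and $\nu_U^\circ$ differ by at most $\beta e_U$. By (F2),

$$\mathrm{KL}(\mu\|\nu)\le2\beta\delta m^2N+\sum_U\mathbb E_\mu\mathrm{KL}\big(\mu(\cdot\mid\theta_{-U})\,\|\,\nu(\cdot\mid\theta_{-U})\big).$$

At most $mK(\delta)$ terms $F_j\in[0,1]$ depend on $\theta_U$. So (F1) applies to each conditional law with $e^a=\Lambda$. The expected conditional Fisher informations sum to $I(\mu\|\nu)$. ∎

**Smoothness.** Differentiate the likelihood of an episode twice; Assumption 2.1 justifies doing so under the integral. On the coordinates in $\mathcal I_Q^j$ this gives $\|\nabla^2F_j\|\le m\kappa^2L^2+\kappa L^2$, and the other entries vanish. Each agent lies in at most $m$ of these sets. Hence $\|\nabla^2F\|\le2A^2$, and $\nabla\Psi$ is $3\beta A^2$-Lipschitz.

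**One step.** By induction and (3), $\theta_i^k$ is the sum of a vector of norm at most $\beta A$ and a centered Gaussian vector with covariance at most $2I_d$. Apply (F3) with $x_0=\theta^k$, $u=\beta g^k-\theta^k$ and $0\le t\le\eta_k$. Then $x_{\eta_k}$ has the law of $\theta^{k+1}$, and

$$\mathbb E|u|^2\le12d\beta^2A^2N,\qquad\mathbb E|x_t-x_0|^2\le3d\eta_kN.$$

Since $u+\nabla\Psi(x_0)=\beta(g^k-\nabla F(\theta^k))$,

$$\mathbb E|u+\nabla\Psi(x_t)|^2\le2\beta^2A^2\eta_kN+54d\beta^2A^4\eta_kN\le\frac{5N}{\sqrt{k+1}}.$$

By Lemma C.1, the quantity $\chi=\mathrm{KL}(\mu_t\|\nu)/N-2\beta\delta m^2$ therefore satisfies, during step $k$,

$$\chi'\le-\frac\chi\Lambda+\frac5{\sqrt{k+1}}.$$

**Iteration.** Initially $\chi\le\mathrm{KL}(\Gamma\|\nu)/N\le\beta\le\Lambda$, so $\chi\le5\Lambda$ at all times. The steps $\lfloor k/2\rfloor,\dots,k-1$ have total duration at least $\eta_0\sqrt k/2$. During them the forcing term is at most $8/\sqrt k$. At iteration $k$ we thus have

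$$\chi\le5\Lambda e^{-\eta_0\sqrt k/(2\Lambda)}+\frac{8\Lambda}{\sqrt k}\le\frac{11\Lambda^2}{\eta_0\sqrt k}.\tag{13}$$

**From entropy to return.** Every law $\mu$ satisfies

$$\mathrm{KL}(\mu\|\nu)=\mathrm{KL}(\mu\|\Gamma)-\beta\,\mathbb E_\mu F+\log\mathcal Z.$$

For the law of $\theta^k$, this gives $\beta\,\mathbb EF(\theta^k)\ge\log\mathcal Z-N(\chi+2\beta\delta m^2)$. For $\mu=\mathcal N(\theta^*,(\beta A^2)^{-1}I)$, it combines with $\|\nabla^2F\|\le2A^2$ to give

$$\log\mathcal Z\ge\beta F(\theta^*)-dN-\frac{B^2N}2-\frac{dN}2\log(\beta A^2).$$

Combine these two bounds with (13), divide by $\beta N$, and use $J-\gamma^\kappa\le F/N\le J$. ∎

## D Proofs of the corollaries

*Proof of Corollary 4.2.* For (a), take $m=(\Delta+1)^{2\kappa}$. Choose $\kappa$, then $\beta$, then $\delta$, so that each of the first three terms in Theorem 4.1 is at most $\varepsilon/4$. The last term is at most $\varepsilon/4$ once

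$$k\ge\big(44/(\varepsilon\beta\eta_0)\big)^2e^{4\beta mK(\delta)}.$$

The first $k$ iterations use at most $2\kappa k^{3/2}/\eta_0$ simulator steps.

For (b), we check that Algorithm 1 is $2$-bounded on the game of Appendix B with $\rho=2$, for all $\kappa$ and $\beta$. When $d>1$, add unused coordinates to the policies and ignore them.

An episode of that game is a function of the independent variables $\omega_j$. The one-episode estimate $g_i$ has absolute value at most $m$, and depends only on the $\omega_j$ within distance $2\kappa+1$ of $i$. Such balls have at most $m^2$ agents. The squared bounded differences of $\langle u,g\rangle$ therefore sum to at most $4m^6|u|^2$. The exponential moment form of McDiarmid's inequality gives

$$\mathbb E\,e^{\langle u,g-\nabla F\rangle}\le e^{m^6|u|^2/2}.$$

Thus (2) holds with $\alpha_k=\beta\eta_k\le m^{-3}$ and $\sigma_k^2=2\eta_k+\alpha_k^2m^6/n_k\le3\eta_k$. Since $v_0=1$, induction gives $v_k\le3$. Theorem 3.3 now gives an expected gap of at least $(1-e^{-2})\,c\,\gamma(1-\gamma)\delta^3$ for all $k\le e^{K(\delta)}$, which proves (b). The two equivalences follow from (a) and (b). ∎

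*Proof of Corollary 4.3.* Take $m=(\Delta+1)^{2\kappa}$ and $t_k=\kappa L\sqrt{\eta_k}/4$. For every pair $(i,j)$, let $\hat g_{ij}$ be the batch average of $R_jS_i$. Agent $i$ sums the vectors $\hat g_{ij}$ whose norm exceeds $t_k$, and projects the sum onto the ball of radius $A$.

By (1) and Hoeffding's inequality, for each $i$,

$$\mathbb P\Big(\max_j|\hat g_{ij}-\nabla_iF_j|>t_k\Big)\le2dNe^{-n_k\eta_k/(32d)}\le\frac{\eta_k}8.$$

Outside this event, every term with $\nabla_iF_j=0$ is discarded. Each of the at most $m$ other terms contributes an error of at most $2t_k$. Projection does not increase the error, because $|\nabla_iF|\le A$. The mean squared error of agent $i$ is therefore at most $4m^2t_k^2+4A^2\eta_k/8\le A^2\eta_k$. So (3) holds, and Theorem 4.1 applies. ∎
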